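# PRODUCTS OF CONVEX GRADIENT SEMIGROUPS: WEAK CONVERGENCE, AND THE SHARP RATE OF ASYMPTOTIC REGULARITY FOR LIPSCHITZ POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterates of a product $T=S_m(t_m)\cdots S_1(t_1)$ of semigroups generated by proper lower semicontinuous convex functions on a real Hilbert space. The times are fixed, and $T$ is assumed to have a fixed point. We prove that the iterates converge weakly, with no assumption of smoothness, compactness or a common minimizer. This holds although a product of two factors need not be asymptotically regular. For Lipschitz functions and finite times, we prove that $\|T^{n+1}x-T^nx\|=O(\log n/\sqrt n)$. For $m\ge2$ and unrestricted dimension, this is the exact worst-case order, logarithm included. The convergence theorem also allows forcing terms and the resolvent steps used for variational inclusions and equilibrium problems.

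**Keywords:** nonexpansive semigroup; gradient flow; Lie–Trotter product; asymptotic regularity; weak convergence; variational inclusion.

**2020 AMS Subject Classification:** 47H20, 47H09, 47J26, 34G25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T$. A nonexpansive mapping $T:H\to H$ is called

(1) *averaged* if $T=(1-\gamma)I+\gamma N$ with $0<\gamma<1$ and $N$ nonexpansive;

(2) *strongly nonexpansive* if $(x_n-y_n)-(Tx_n-Ty_n)\to0$ whenever $\{x_n-y_n\}$ is bounded and $\|x_n-y_n\|-\|Tx_n-Ty_n\|\to0$;

(3) *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for every $x\in H$.

Property (1) implies (2), and (2) implies (3) when $F(T)\ne\emptyset$; see [1].

A nonexpansive semigroup $\{S(t):t\ge0\}$ is *uniformly asymptotically regular* if, for each $t$, we have $S(s+t)x-S(s)x\to0$ uniformly on bounded sets as $s\to\infty$. The basic examples come from convex functions. Let $\Gamma_0(H)$ be the set of proper lower semicontinuous convex functions on $H$. For $\varphi\in\Gamma_0(H)$, the inclusion $u'+\partial\varphi(u)\ni0$ generates a nonexpansive semigroup $S_\varphi$ on $K=\overline{\operatorname{dom}\varphi}$. We extend it to $H$ by $S_\varphi(t)x=S_\varphi(t)P_Kx$, where $P_K$ is the metric projection.

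If $\varphi$ has a minimizer, then $S_\varphi$ is uniformly asymptotically regular [2], and $S_\varphi(t)x$ converges weakly to a minimizer as $t\to\infty$ [3]. We denote this limit by $S_\varphi(\infty)x$. The time $\infty$ is used only for functions that have a minimizer.

Following Takahashi and Takahashi [4] and Shehu [5], Zhang and Tong [6] built a viscosity method by composing an equilibrium step, a semigroup step and a forward–backward step. Their theorem concerns one uniformly asymptotically regular semigroup, evaluated at times $t_n\to\infty$, and assumes that the three problems have a common solution. This raises the question of how such compositions behave when several semigroups occur, the times are fixed, and there may be no common solution. The central case is

$$x_{n+1}=Tx_n,\qquad T=S_{\varphi_m}(t_m)\cdots S_{\varphi_1}(t_1).\tag{1.1}$$

This is Lie–Trotter splitting with a fixed step. Kato and Masuda [7] determined its limit on bounded time intervals as the step tends to zero. We are concerned with $n\to\infty$.

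For strongly nonexpansive mappings $R_i$, Bruck and Reich [1] studied

$$x_{n+1}=R_m\cdots R_1x_n.\tag{1.2}$$

If the product has a fixed point, then it is asymptotically regular, and Opial's theorem [8] gives weak convergence. For averaged factors, $\|x_{n+1}-x_n\|=O(n^{-1/2})$; see [9]. For projections onto subspaces, Badea and Seifert [10] obtained $o(n^{-1})$; see also Reich and Zalas [11]. The theory of averaged mappings covers (1.1) when the gradients are Lipschitz and the times are finite. As we shall see, general gradient semigroups are not even strongly nonexpansive.

For one function $\varphi$ and a periodic, locally square integrable $f$, Baillon and Haraux [12] proved that bounded solutions of

$$u'+\partial\varphi(u)\ni f\tag{1.3}$$

approach periodic solutions weakly. Kenmochi and Ôtani [13] showed that this can fail, already in finite dimension, when $\varphi$ itself moves periodically with time. Scheme (1.1) lies between these situations, since the function is switched finitely many times in each period.

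In this paper we prove three results about (1.1) when $F(T)\neq\emptyset$.

(a) The iterates converge weakly, for arbitrary $\varphi_i\in\Gamma_0(H)$ and $t_i\in(0,\infty]$. Forcing terms, strongly nonexpansive factors and convex combinations may be included (Theorem 3.1). This contains the weak convergence statements just recalled for (1.2) and (1.3).

(b) Asymptotic regularity can fail for two functions on $\ell^2$ with a common minimizer, for every choice of the times (Theorem 3.5). Thus (a) cannot be reached through asymptotic regularity.

(c) If $\varphi_i$ is $G_i$-Lipschitz and the times are finite, then for $n\ge m$,

$$\|x_{n+1}-x_n\|\le12\Big(\operatorname{dist}(x_0,F(T))+\sum_{i=1}^m t_iG_i\Big)\sqrt{\frac mn}\Big(1+\log\frac nm\Big).$$

When the distance and the sum are both at most one, this is sharp up to an absolute constant for all $n\ge m\ge2$, if the dimension is unrestricted (Theorems 3.6 and 3.7).

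Several ideas have earlier sources. Condition (J) below relaxes condition (W) of Amemiya and Ando [14]. The asymptotic stationarity of orbits is a tool of nonlinear ergodic theory; see [15]. Step 1 of Theorem 3.1 is a form of the rigidity found in [12], and Lemma 2.4 is in the spirit of the error estimates in [16]. Turning a vector with little loss of norm by a planar gradient flow is Baillon's device [17]. The dyadic summation and the lacunary series behind (c) parallel the critical case of Young's integration theory [18]. The lower bound also uses transport by moving subspaces, as in [13], and Rockafellar's recovery of a convex function as a supremum of affine functions [19].

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The first two lemmas collect known facts.

**Lemma 2.1.** [2, Chapter III] *Let $\varphi\in\Gamma_0(H)$, $K=\overline{\operatorname{dom}\varphi}$, $0<\tau<\infty$ and $f\in L^2(0,\tau;H)$. For each $x\in K$ there is a unique continuous $u:[0,\tau]\to K$ which is locally absolutely continuous on $(0,\tau]$, starts at $x$ and satisfies (1.3) almost everywhere. The distance between two solutions is nonincreasing. For each $\delta\in(0,\tau)$:*

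*(i) $\varphi\circ u$ is absolutely continuous on $[\delta,\tau]$, with derivative $\langle f-u',u'\rangle$;*

*(ii) $u'$ stays bounded in $L^2(\delta,\tau;H)$ as $x$ ranges over a bounded subset of $K$.*

We call the mapping $x\mapsto u(\tau)$, where $u(0)=P_Kx$, an *evolution mapping*. For $f=0$ it is $S_\varphi(\tau)$.

**Lemma 2.2.** [8, 20] *Let $T:H\to H$ be nonexpansive. Then $F(T)\ne\emptyset$ if and only if some orbit is bounded. If $F(T)\neq\emptyset$ and every weak cluster point of $\{T^nx\}$ lies in $F(T)$, then $\{T^nx\}$ converges weakly.*

The next inequality compares two solutions at two different times. It underlies both the convergence theorem and the rate.

**Lemma 2.3.** *Let $u,v$ be solutions of (1.3) on $[0,\tau]$, and put $d=-\langle u'-v',u-v\rangle\ge0$. For almost every $t\in(0,\tau)$ and all $h\in(0,\tau-t]$,*

$$\int_t^{t+h}\Big(\langle u'(s)-v'(t),u'(s)\rangle+\langle v'(s)-u'(t),v'(s)\rangle+\langle f(t)-f(s),u'(s)+v'(s)\rangle\Big)ds\le d(t).\tag{2.1}$$

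**Proof.** Add the subgradient inequalities

$$\begin{aligned}\varphi(u(t+h))-\varphi(v(t))&\ge\langle f(t)-v'(t),u(t+h)-v(t)\rangle,\\ \varphi(v(t+h))-\varphi(u(t))&\ge\langle f(t)-u'(t),v(t+h)-u(t)\rangle.\end{aligned}$$

By Lemma 2.1(i), the left sides add up to $\int_t^{t+h}(\langle f-u',u'\rangle+\langle f-v',v'\rangle)\,ds$. The right sides add up to

$$\int_t^{t+h}\big(\langle f(t)-v'(t),u'(s)\rangle+\langle f(t)-u'(t),v'(s)\rangle\big)ds-d(t).$$

Rearranging gives (2.1). ∎

**Lemma 2.4.** *Let $\varphi:H\to\mathbb R$ be convex and $G$-Lipschitz, and let $u,v$ be trajectories of $S_\varphi$. For $0<\tau<\infty$ put $D=\|u(0)-v(0)\|^2-\|u(\tau)-v(\tau)\|^2$. Then*

$$\int_0^\tau\|u'-v'\|^2dt\le3G\sqrt D.$$

**Proof.** Both trajectories are defined on $[0,\infty)$, and $\mathcal E=\|u'\|^2+\|v'\|^2\le2G^2$ almost everywhere. For $h>0$ put

$$I(u,v)=\int_0^\tau\!\!\int_0^h\big(\|u'(t+s)-v'(t)\|^2+\|v'(t+s)-u'(t)\|^2\big)\,ds\,dt.$$

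Apply (2.1) with $f=0$, use $2\langle a-b,a\rangle=\|a-b\|^2+\|a\|^2-\|b\|^2$, and integrate in $t$. Since $2\int_0^\tau d=D$, we obtain

$$I(u,v)\le D+\int_0^h\!\!\int_0^\tau\big(\mathcal E(t)-\mathcal E(t+s)\big)\,dt\,ds\le D+\int_0^h\!\!\int_0^s\mathcal E(t)\,dt\,ds\le D+G^2h^2.$$

In particular, $I(u,u)$ and $I(v,v)$ are at most $G^2h^2$. Estimate $\|u'(t)-v'(t)\|^2$ once by inserting $u'(t+s)$ and once by inserting $v'(t+s)$, and average the two bounds. This gives

$$h\int_0^\tau\|u'-v'\|^2dt\le I(u,v)+\tfrac12I(u,u)+\tfrac12I(v,v)\le D+2G^2h^2.$$

Divide by $h$ and take the infimum over $h>0$. ∎

**Definition 2.5.** Let $T:H\to H$ be nonexpansive. We call $(a,b)$ a *limit pair of $T$ at $p\in H$* if there is a sequence $\{x_n\}$ with

$$x_n-p\rightharpoonup a,\qquad Tx_n-Tp\rightharpoonup b,\qquad\|x_n-p\|-\|Tx_n-Tp\|\to0.$$

We say that $T$ satisfies *condition (J)* if there is $\kappa>0$ such that every limit pair, at every point, satisfies

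$$\|b-a\|^2\le\kappa\big(\|b\|^2-\|a\|^2\big).\tag{2.2}$$

Thus a weak limit may jump under $T$, but only if its norm increases.

**Lemma 2.6.** *(i) If $(a,b)$ is a limit pair of a nonexpansive mapping $T$ at $p$, then*

$$\|T(p+a)-Tp-b\|^2\le\|b\|^2-\|a\|^2.$$

*(ii) Strongly nonexpansive mappings satisfy (J). Compositions and convex combinations of mappings satisfying (J) also satisfy (J).*

**Proof.** (i) Put $c=T(p+a)-Tp$. Expand $\|Tx_n-Tp-c\|^2\le\|x_n-p-a\|^2$ and let $n\to\infty$. We get $\|c\|^2-2\langle c,b\rangle\le-\|a\|^2$, which is the assertion.

(ii) For a strongly nonexpansive mapping, every limit pair has $a=b$.

Let $T_1,T_2$ satisfy (J) with constants $\kappa_1,\kappa_2$, and let $(a,b)$ be a limit pair of $T_2T_1$ at $p$. Along a subsequence, $T_1x_n-T_1p\rightharpoonup c$. Then $(a,c)$ is a limit pair of $T_1$ at $p$, and $(c,b)$ is a limit pair of $T_2$ at $T_1p$. Hence

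$$\|b-a\|^2\le(\kappa_1+\kappa_2)\Big(\frac{\|c-a\|^2}{\kappa_1}+\frac{\|b-c\|^2}{\kappa_2}\Big)\le(\kappa_1+\kappa_2)\big(\|b\|^2-\|a\|^2\big).$$

Finally, let $(a,b)$ be a limit pair of $T=\gamma T_1+(1-\gamma)T_2$ at $p$, where $0<\gamma<1$. Then

$$\gamma(1-\gamma)\|(T_1x_n-T_1p)-(T_2x_n-T_2p)\|^2\le\|x_n-p\|^2-\|Tx_n-Tp\|^2\to0.$$

So $(a,b)$ is also a limit pair of $T_1$, and (2.2) follows. ∎

## 3. Main results

**Theorem 3.1.** *Let $T:H\to H$ be obtained by finitely many compositions and convex combinations from evolution mappings, mappings $S_\varphi(\infty)$ and strongly nonexpansive mappings. If $F(T)\neq\emptyset$, then $\{T^nx\}$ converges weakly to a fixed point of $T$ for every $x\in H$. In particular, this holds for the product (1.1) with arbitrary $\varphi_i\in\Gamma_0(H)$.*

**Proof.** The first three steps establish condition (J), and the last two deduce convergence from it.

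**Step 1.** *Let $u_n,v$ solve (1.3) on $[0,\tau]$ with initial values $x_n,p\in K$. Suppose that $\{x_n\}$ is bounded and $\|x_n-p\|-\|u_n(\tau)-v(\tau)\|\to0$. Then*

$$\big(u_n(\tau)-v(\tau)\big)-\big(u_n(\delta)-v(\delta)\big)\rightharpoonup0\qquad\text{for every }\delta\in(0,\tau).\tag{3.1}$$

By Lemma 2.1(ii), $\{u_n'\}$ is bounded in $L^2(\delta,\tau;H)$. Let $w$ be one of its weak cluster points. Apply (2.1) to $u_n,v$ and integrate over $t\in(\delta,\tau-h)$. The right side is at most $\frac12(\|x_n-p\|^2-\|u_n(\tau)-v(\tau)\|^2)$, which tends to zero.

The left side is a continuous convex function of $u_n'\in L^2(\delta,\tau;H)$, because its only nonaffine term comes from $\|u_n'(s)\|^2$. By weak lower semicontinuity, it is nonpositive when $u_n'$ is replaced by $w$. Divide by $h$ and let $h\to0$. Since translations are continuous in $L^2$, we get

$$\int_\delta^\tau\|w-v'\|^2dt\le0.$$

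Thus $u_n'\rightharpoonup v'$ in $L^2(\delta,\tau;H)$, and integration gives (3.1).

**Step 2.** *Evolution mappings satisfy (J) with $\kappa=1$.*

Let $E_\delta$ be the evolution mapping over $[0,\delta]$, and let $(a,b)$ be a limit pair of $E_\tau$ at $p$. Since $P_K$ is strongly nonexpansive, replacing $x_n,p$ by their projections leaves the pair unchanged. So we may assume $x_n,p\in K$, and then $p+a\in K$.

By (3.1) and the monotonicity of distances, $(a,b)$ is a limit pair of $E_\delta$ at $p$ for every $\delta\in(0,\tau)$. Lemma 2.6(i) gives

$$\|E_\delta(p+a)-E_\delta p-b\|^2\le\|b\|^2-\|a\|^2.$$

As $\delta\to0$, the left side tends to $\|a-b\|^2$.

**Step 3.** *The mapping $Q=S_\varphi(\infty)$ satisfies (J) with $\kappa=2$.*

Write $S=S_\varphi$. The mapping $Q$ is nonexpansive by weak lower semicontinuity of the norm, and $QS(t)=Q$. Let $(a,b)$ be a limit pair of $Q$ at $p$. As before, we may assume $x_n,p\in K$. For every $t$,

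$$\|x_n-p\|-\|S(t)x_n-S(t)p\|\to0.$$

Put $p_1=S(1)p$, and pass to a subsequence with $S(1)x_n-p_1\rightharpoonup c$. Step 2 gives $\|c-a\|^2\le\|c\|^2-\|a\|^2$.

By (3.1) with $\delta=1$ and $\tau=1+t$, the pair $(c,c)$ is a limit pair of $S(t)$ at $p_1$. Lemma 2.6(i) yields $S(t)(p_1+c)=S(t)p_1+c$ for all $t>0$. Hence $Q(p_1+c)=Qp_1+c$. Since $(c,b)$ is a limit pair of $Q$ at $p_1$, the same lemma now gives $\|c-b\|^2\le\|b\|^2-\|c\|^2$. The two estimates imply (2.2) with $\kappa=2$.

By Lemma 2.6(ii), the mapping $T$ of the theorem satisfies (J).

**Step 4.** *A uniform estimate for weak limits of the orbit.*

After a translation we may assume $T0=0$. Put $x_n=T^nx$, and suppose $x_{n_k}\rightharpoonup w_0$. By a diagonal argument, we may assume that $x_{n_k+j}\rightharpoonup w_j$ for every $j\in\mathbb Z$.

The sequences $\{\|x_n\|\}$ and $\{\|x_{n+h}-x_n\|\}_n$ are nonincreasing. Hence $\gamma(h)=\lim_n\langle x_{n+h},x_n\rangle$ exists for all $h\in\mathbb Z$. This sequence is positive definite. By Herglotz's theorem, $\gamma(h)=\int z^h\,d\mu(z)$ for a finite positive measure $\mu$ on the unit circle. For finitely many real coefficients $c_j$,

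$$\Big\|\sum_jc_jw_j\Big\|^2\le\lim_n\Big\|\sum_jc_jx_{n+j}\Big\|^2=\int\Big|\sum_jc_jz^j\Big|^2d\mu.$$

Therefore, for all $J,N\ge1$,

$$\Big\|\frac1N\sum_{j=0}^{N-1}(w_{J+j}-w_{-J+j})\Big\|^2\le4\int_{z\ne1}\Big|\frac1N\sum_{j=0}^{N-1}z^j\Big|^2d\mu=:\varepsilon_N^2.\tag{3.2}$$

By dominated convergence, $\varepsilon_N\to0$.

**Step 5.** *The point $w_0$ is fixed by $T$.*

Since $\{\|x_n\|\}$ converges, each $(w_j,w_{j+1})$ is a limit pair of $T$ at $0$. Thus

$$\|w_{j+1}-w_j\|^2\le\kappa\big(\|w_{j+1}\|^2-\|w_j\|^2\big),\qquad j\in\mathbb Z.\tag{3.3}$$

The bounded sequence $\{\|w_j\|\}$ is therefore nondecreasing, and $w_{j+1}-w_j\to0$ as $j\to\pm\infty$. Letting $J\to\infty$ in (3.2) with $N$ fixed, we obtain $\limsup_J\|w_J-w_{-J}\|\le\varepsilon_N$. Since $N$ is arbitrary, $\|w_J\|-\|w_{-J}\|\to0$.

It follows that $\|w_j\|$ is constant. By (3.3), $w_1=w_0$, and Lemma 2.6(i) gives $Tw_0=w_0$. Lemma 2.2 finishes the proof. ∎

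The case $m=1$ of the following corollary is the weak convergence theorem of [12].

**Corollary 3.2.** *Let $0=\tau_0<\dots<\tau_m=\tau$, and let $\varphi_1,\dots,\varphi_m\in\Gamma_0(H)$ have domains with the same closure. Put $\varphi^t=\varphi_i$ for $t\in[\tau_{i-1},\tau_i)$ modulo $\tau$, and let $f\in L^2_{\rm loc}([0,\infty);H)$ be $\tau$-periodic. For every bounded solution $u$ of $u'+\partial\varphi^t(u)\ni f$ on $[0,\infty)$, there is a $\tau$-periodic solution $\omega$ such that $u(t+n\tau)\rightharpoonup\omega(t)$ for every $t\ge0$.*

**Proof.** The period mapping $T$ is a product of evolution mappings. By Lemma 2.2 and Theorem 3.1, $x_n=u(n\tau)\rightharpoonup p\in F(T)$. Let $\omega$ be the solution starting at $p$. For $0<t<\tau$, write $T=T_2T_1$, where $T_1$ is the evolution over $[0,t]$ and $T_2$ that over $[t,\tau]$. If $b$ is a weak cluster point of $T_1x_n-T_1p$, then $(b,0)$ is a limit pair of $T_2$ at $T_1p$. Lemma 2.6(i) gives $b=0$. ∎

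We next return to the three problems of [6]. Let $C\subset H$ be nonempty, closed and convex. Let $\Theta:C\times C\to\mathbb R$ vanish on the diagonal and satisfy $\Theta(x,y)+\Theta(y,x)\le0$. Assume that it is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Let $M$ be maximal monotone, and let $A,B:H\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, respectively. Write

$$EP=\{x\in C:\Theta(x,y)+\langle Bx,y-x\rangle\ge0\ \text{for all }y\in C\}.$$

**Corollary 3.3.** *Let $\varphi_i\in\Gamma_0(H)$, $t_i\in(0,\infty]$, $0<\lambda<2\alpha$ and $0<r<2\beta$. Starting from $x_0\in H$, define $u_n\in C$, $z_n$ and $x_{n+1}$ by*

$$\begin{cases}\Theta(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1r\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ z_n=S_{\varphi_m}(t_m)\cdots S_{\varphi_1}(t_1)u_n,\\ x_{n+1}=(I+\lambda M)^{-1}(z_n-\lambda Az_n).\end{cases}$$

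*If $\{x_n\}$ is bounded, then it converges weakly. If $\Omega=EP\cap(A+M)^{-1}0\cap\bigcap_i\operatorname{argmin}\varphi_i$ is nonempty, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Proof.** The mappings $x_n\mapsto u_n$ and $z_n\mapsto x_{n+1}$ are well defined and averaged, with fixed point sets $EP$ and $(A+M)^{-1}0$; see [20, 21]. The first assertion follows from Lemma 2.2 and Theorem 3.1.

By Lemma 2.1(i), periodic trajectories of $S_\varphi$ are constant. So $F(S_\varphi(t))=\operatorname{argmin}\varphi$ for $0<t<\infty$, and this is clear for $t=\infty$. Let $z\in\Omega$. Every factor fixes $z$, so $\{x_n\}$ is bounded and converges weakly to a fixed point $q$ of the product. Along the cycle starting at $q$, the distance to $z$ must be constant. Condition (J), applied to constant sequences, shows that each factor in turn fixes $q$. Hence $q\in\Omega$. ∎

**Remark 3.4.** In Theorem 3.1, gradient semigroups cannot be replaced by arbitrary uniformly asymptotically regular ones. Let $S_1$ be the right shift semigroup on $L^2(0,1)$. Let $S_2(t)=WS_1(t)^*W$, where $W$ is multiplication by $\operatorname{sign}(\frac12-s)$. Both semigroups vanish for $t\ge1$. Yet $S_2(\frac12)S_1(\frac12)x=-x$ for every $x$ supported in $(0,\frac12)$.

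**Theorem 3.5.** *There are nonnegative functions $\varphi_1,\varphi_2\in\Gamma_0(\ell^2)$, with dense domains and vanishing at $0$, with the following property. For all $t_1,t_2\in(0,\infty]$, the mapping $T=S_{\varphi_2}(t_2)S_{\varphi_1}(t_1)$ has an orbit of pairwise orthogonal vectors of norm at least one. For the single choice $t_1=t_2=\infty$, the functions can be taken Lipschitz.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and fix $\nu,r>0$. Put

$$g(\alpha)=e^{-\nu\alpha}(1-\mathrm i\nu)e^{\mathrm i\alpha},\qquad \psi(z)=\max_{0\le\alpha\le\pi/2}\langle g(\alpha),z\rangle.$$

For $0\le\vartheta\le\pi/2$ and $s=\vartheta-\alpha$, we have

$$\langle g(\alpha),e^{\mathrm i\vartheta}\rangle=e^{-\nu\vartheta}\,e^{\nu s}(\cos s-\nu\sin s).$$

The function $e^{\nu s}(\cos s-\nu\sin s)$ has derivative $-(1+\nu^2)e^{\nu s}\sin s$. So the maximum is attained at $\alpha=\vartheta$, and $g(\vartheta)$ is a subgradient of $\psi$ along the ray of angle $\vartheta$.

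On the spiral $z(\vartheta)=re^{-\vartheta/\nu}e^{\mathrm i\vartheta}$, $0\le\vartheta\le\pi/2$, the tangent is a continuous positive multiple of $-g(\vartheta)$. Hence $S_\psi$ traverses the spiral in finite time, while $\psi$ decreases to a value $\psi_*>0$. For $c>0$, the function $c\max\{\psi-\psi_*,0\}$ is convex, Lipschitz, nonnegative and zero at the origin. Its flow carries $(r,0)$ to $(0,re^{-\pi/(2\nu)})$ in a time proportional to $1/c$, and stays there.

Let $\psi_k$ be this function for $\nu=2^k$ and $r=r_k=e^{\pi/2^k}$, with $c$ so large that the travel time is at most $1/k$. The end point is $(0,r_{k+1})$. For $x=(\xi_k)_{k\ge1}\in\ell^2$, define

$$\varphi_1(x)=\sum_{k\text{ odd}}\psi_k(\xi_k,\xi_{k+1}),\qquad\varphi_2(x)=\sum_{k\text{ even}}\psi_k(\xi_k,\xi_{k+1}).$$

These functions are convex, lower semicontinuous and finite on finitely supported vectors. Since $0\in\partial\psi_j(0)$ for all $j$, the planar trajectory of $\psi_k$ is a trajectory of the sum containing $\psi_k$.

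Let $\{e_k\}$ be the standard basis. If $k$ is odd and $1/k\le\min\{t_1,t_2\}$, then $T^n(r_ke_k)=r_{k+2n}e_{k+2n}$ for all $n$, as required. For $t_1=t_2=\infty$ the travel times do not matter, and we may instead choose $c$ so that $\psi_k$ is $2^{-k}$-Lipschitz. ∎

For Lipschitz functions and finite times, asymptotic regularity is restored. Put

$$\rho(s)=\frac{1+\log s}{\sqrt s},\qquad s\ge1.$$

**Theorem 3.6.** *Let $\varphi_i:H\to\mathbb R$ be convex and $G_i$-Lipschitz, let $0<t_i<\infty$, and put $\Lambda=\sum_{i=1}^mt_iG_i$. Suppose that the product $T$ in (1.1) has a fixed point $p$. If $\|x-p\|\le R$, then*

$$\|T^{n+1}x-T^nx\|\le12(R+\Lambda)\,\rho(n/m),\qquad n\ge m.\tag{3.4}$$

**Proof.** For $x,y\in H$, put

$$D(x,y)=\|x-y\|^2-\|Tx-Ty\|^2,\qquad E(x,y)=D(x,y)+3\Lambda\sqrt{mD(x,y)}.$$

**Step 1.** *For all $x,y,z\in H$,*

$$\langle(Ty-y)-(Tx-x),z-y\rangle\le\tfrac12E(x,y)+\tfrac12E(y,z).\tag{3.5}$$

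Let $\tau=\sum t_i$, and let $u_x:[0,\tau]\to H$ be the path from $x$ to $Tx$ that follows the $m$ flows in turn. Put $\xi=u_y-u_x$ and $\eta=u_z-u_y$. Let $D_i$ be the decrease of $\|\xi\|^2$ during the $i$th flow. By Lemma 2.4 and the Cauchy–Schwarz inequality,

$$\Big(\int_0^\tau\|\xi'\|\Big)^2\le\Big(\sum_i(3t_iG_i)^{1/2}D_i^{1/4}\Big)^2\le3\Lambda\sum_i\sqrt{D_i}\le3\Lambda\sqrt{mD(x,y)}.\tag{3.6}$$

The same holds for $\eta$, with $D(y,z)$.

Adding three subgradient inequalities for the active function gives, almost everywhere,

$$\langle u_x',u_z-u_x\rangle+\langle u_z',u_y-u_z\rangle+\langle u_y',u_x-u_y\rangle\ge0.$$

This says that $\langle\xi',\eta\rangle\le-\langle\xi',\xi\rangle-\langle\eta',\eta\rangle$. Consequently,

$$\begin{aligned}\langle\xi(\tau)-\xi(0),\eta(0)\rangle&=\int_0^\tau\langle\xi',\eta\rangle-\int_0^\tau\langle\xi',\eta-\eta(0)\rangle\\&\le\tfrac12D(x,y)+\tfrac12D(y,z)+\int_0^\tau\|\xi'\|\int_0^\tau\|\eta'\|.\end{aligned}$$

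Together with (3.6) and $ab\le\frac12(a^2+b^2)$, this proves (3.5).

**Step 2.** *Put $x_k=T^kx$ and $V_k=\|x_{k+1}-x_k\|$. For integers $L\ge0$ and $N\ge2^L$,*

$$V_{3N}^2\le V_N\Big(\frac{2R}{2^L}+\frac{LR}N+\frac32L\Lambda\sqrt{\frac mN}\Big).\tag{3.7}$$

Write $\Phi_h(k)=\langle x_{k+1}-x_k,x_{k+h}-x_k\rangle$ and $E_h(k)=E(x_k,x_{k+h})$. Inequality (3.5) for $x_k,x_{k+h},x_{k+2h}$ reads

$$\Phi_h(k)+\Phi_h(k+h)\le\Phi_{2h}(k)+\tfrac12E_h(k)+\tfrac12E_h(k+h).$$

Apply it successively for $h\in\mathcal D=\{2^l:0\le l<L\}$. Since $\Phi_1(k)=V_k^2$, we obtain

$$\sum_{0\le j<2^L}V_{k+j}^2\le\Phi_{2^L}(k)+\frac12\sum_{h\in\mathcal D}\ \sum_{0\le j<2^L/h}E_h(k+jh).\tag{3.8}$$

The sequence $\{V_k\}$ is nonincreasing, and the orbit has diameter at most $2R$. Thus $\Phi_{2^L}(k)\le2RV_N$ for $k\ge N$. By telescoping,

$$\sum_{k\ge N}D(x_k,x_{k+h})\le\|x_{N+h}-x_N\|^2\le\min\{hV_N,2R\}^2.$$

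Hence, for each $h$ and $j$, the Cauchy–Schwarz inequality gives

$$\sum_{k=N}^{2N-1}E_h(k+jh)\le hV_N\big(2R+3\Lambda\sqrt{mN}\big).$$

Summing (3.8) over $N\le k<2N$, we get

$$N2^LV_{3N}^2\le2RNV_N+\tfrac12L2^LV_N\big(2R+3\Lambda\sqrt{mN}\big),$$

which is (3.7).

**Step 3.** *Induction on $n$.*

For $m\le n\le12m$, inequality (3.4) follows from $V_n\le2R$. Let $n>12m$, $N=\lfloor n/3\rfloor$ and $s=N/m$. Then $N\ge4m$ and $N\ge n/4$. Choose $L$ with $\sqrt s\le2^L<2\sqrt s$. Then $2^L\le N$ and $L\le1+\log s$. By (3.7) and the induction hypothesis,

$$V_n^2\le V_{3N}^2\le3(R+\Lambda)\rho(s)V_N\le36(R+\Lambda)^2\rho(s)^2.$$

Since $n/(4m)\le s\le n/m$, we have $\rho(s)\le2\rho(n/m)$. This proves (3.4). ∎

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. For all integers $n\ge m\ge2$, there are a Euclidean space of dimension $O(1+\log(n/m))$, convex $1$-Lipschitz functions $\varphi_1,\dots,\varphi_m$ on it, and a point $x$ with $\|x\|\le1$, such that $T=S_{\varphi_m}(1/m)\cdots S_{\varphi_1}(1/m)$ fixes $0$ and*

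$$\|T^{n+1}x-T^nx\|\ge c\,\rho(n/m).$$

**Proof.** Replacing $\varphi$ by $s^2\varphi(\cdot/s)$ multiplies its trajectories and its Lipschitz constant by $s$. So it is enough to obtain Lipschitz constants bounded by an absolute constant. We may also assume that $m$ is even. For odd $m$, take the example for $m-1$, multiply its functions by $m/(m-1)$, and add $\varphi_m=0$.

Below, $C,C_1,C_2$ are positive absolute constants, and $C$ may change from line to line. Complex spaces carry the real part of their Hermitian product. Put $\varepsilon=1/n$, and let $L$ be the least positive integer with $4^L\ge n/m$. Then

$$\tfrac12\sqrt{m\varepsilon}\le2^{-L}\le\sqrt{m\varepsilon}\le1,\qquad3L\ge1+\log(n/m).\tag{3.9}$$

We first prescribe an orbit, then paths joining its points, and finally convex functions having these paths as trajectories.

**Step 1.** *The orbit.*

For $1\le k\le L$, let $\theta_k=\pi2^{k-L}$ and $r_k=\sqrt k\,2^{-k}$. For integers $a,b\ge0$ and $\zeta=(\zeta^k)\in\mathbb C^L$, put

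$$\zeta_a=e^{-\varepsilon a}\big(r_ke^{\mathrm ia\theta_k}\big)_{k=1}^L,\qquad d_{ab}=\|\zeta_a-\zeta_b\|,\qquad q(\zeta)=\sum_k\theta_k(2\pi-\theta_k)|\zeta^k|^2.$$

Note that $\|\zeta_a\|\le1$ and $q(\zeta_a)\le q(\zeta_0)\le4\pi^22^{-L}$. We claim that

$$q(\zeta_a-\zeta_b)+|q(\zeta_a)-q(\zeta_b)|\le C_1\sqrt{m\varepsilon}\,d_{ab}.\tag{3.10}$$

For $h\in\mathbb Z$, let

$$P(h)=\sum_kr_k^2|1-e^{\mathrm ih\theta_k}|^2,\qquad P_1(h)=\sum_k\theta_kr_k^2|1-e^{\mathrm ih\theta_k}|^2.$$

Both functions are even, have period $2^L$ and vanish at $0$. For $1\le h\le2^{L-1}$, choose $j\in\{1,\dots,L\}$ with $2^{L-j-1}<h\le2^{L-j}$. For $k\le j$ we have $2^{k-j}\le|1-e^{\mathrm ih\theta_k}|\le\pi2^{k-j}$. Therefore

$$P(h)\ge\tfrac12j^24^{-j},\qquad P_1(h)\le\pi2^{-L}\Big(\pi^24^{-j}\sum_{k\le j}k2^k+4\sum_{k>j}k2^{-k}\Big)\le C2^{-L}j2^{-j}.\tag{3.11}$$

So $P_1(h)\le C2^{-L}\sqrt{P(h)}$ for every integer $h$.

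Now put $h=b-a$, $\mu=|e^{-\varepsilon a}-e^{-\varepsilon b}|\le1$ and $\nu=e^{-\varepsilon(a+b)/2}\le1$. Then

$$|\zeta_a^k-\zeta_b^k|^2=r_k^2\big(\mu^2+\nu^2|1-e^{\mathrm ih\theta_k}|^2\big).$$

It follows that $d_{ab}\ge\max\{\mu/2,\nu\sqrt{P(h)}\}$, while

$$q(\zeta_a-\zeta_b)\le\mu^2q(\zeta_0)+2\pi\nu^2P_1(h),\qquad|q(\zeta_a)-q(\zeta_b)|\le2\mu\,q(\zeta_0).$$

With (3.9), this proves (3.10). Moreover, (3.11) with $h=1$ and $j=L$ gives

$$d_{n,n+1}\ge e^{-2}\sqrt{P(1)}\ge\frac{e^{-2}}{\sqrt2}L2^{-L}\ge\frac{e^{-2}}{6\sqrt2}\,\rho(n/m).\tag{3.12}$$

**Step 2.** *The paths.*

Define curves in $\mathbb C^2$ by

$$\psi_k(t)=e^{\mathrm i\theta_kt}\Big(\sqrt{1-\tfrac{\theta_k}{2\pi}},\ \sqrt{\tfrac{\theta_k}{2\pi}}\,e^{-2\pi\mathrm it}\Big).$$

We have $\|\psi_k\|=1$, $\|\psi_k'\|^2=\theta_k(2\pi-\theta_k)$, $\|\psi_k''\|\le4\pi^2$ and $\psi_k(1)=e^{\mathrm i\theta_k}\psi_k(0)$. The Hermitian product of $\psi_k'$ and $\psi_k$ is zero. Thus $U(t)\zeta=(\zeta^k\psi_k(t))_k$ defines linear isometries $U(t):\mathbb C^L\to\mathbb C^{2L}$ with

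$$\langle U'\zeta,U\tilde\zeta\rangle=0,\qquad\|U'\zeta\|^2=-\langle U''\zeta,U\zeta\rangle=q(\zeta),\qquad e^{-\varepsilon}U(1)\zeta_a=U(0)\zeta_{a+1}.\tag{3.13}$$

Let $\sigma^2=4C_1^2+8\pi^2$ and $\sigma_a=(\sigma^2-2q(\zeta_a))^{1/2}$. Then $\sigma_a\ge2C_1$, and (3.10) gives

$$|\sigma_a-\sigma_b|\le\tfrac12\sqrt{m\varepsilon}\,d_{ab}.\tag{3.14}$$

Let $\chi(t)=\operatorname{dist}(t,\frac2m\mathbb Z)$. Then $0\le\chi\le1/m$ and $\chi(0)=\chi(1)=0$, and $\chi$ has slope $\pm1$ on each interval $I_l=[\frac{l-1}m,\frac lm]$. Put

$$w_a(t)=e^{-\varepsilon t}\big(U(t)\zeta_a,\ \sigma_a\chi(t)\big)\in\mathbb C^{2L}\times\mathbb R,\qquad0\le t\le1.$$

By (3.13), $w_a(1)=w_{a+1}(0)$.

Fix $l\in\{1,\dots,m\}$ and work on $I_l$, with one-sided derivatives at its ends. There $\|w_a'\|,\|w_a''\|\le C$. By (3.13),

$$\langle w_a',w_b\rangle=\langle w_a,w_b'\rangle,\qquad\|w_a'\|^2-\langle w_a'',w_a\rangle=e^{-2\varepsilon t}\big(2q(\zeta_a)+\sigma_a^2\big)=\sigma^2e^{-2\varepsilon t}.\tag{3.15}$$

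Consequently, the functions

$$g_a(t)=-\tfrac12\langle w_a'(t),w_a(t)\rangle-\tfrac12\sigma^2\int_0^te^{-2\varepsilon s}ds$$

satisfy $g_a'=-\|w_a'\|^2$ on $I_l$.

**Step 3.** *For all $a,b\ge0$ and $s,t\in I_l$,*

$$\Delta(s):=g_b(s)-g_a(t)+\langle w_a'(t),w_b(s)-w_a(t)\rangle\ge-C_2m(s-t)^2.\tag{3.16}$$

We expand $\Delta$ at $s=t$. By (3.13)–(3.15) and $2\varepsilon t\le1$,

$$\begin{aligned}\Delta(t)&=-\tfrac12\langle w_a'-w_b',w_a-w_b\rangle\\&=\tfrac12e^{-2\varepsilon t}\big(\varepsilon d_{ab}^2+(\sigma_a-\sigma_b)^2(\varepsilon\chi^2-\chi\chi')\big)\ge\tfrac18\varepsilon d_{ab}^2.\end{aligned}$$

Next, $\Delta'(s)=\langle w_a'(t)-w_b'(s),w_b'(s)\rangle$. Hence $|\Delta''|\le C$, and

$$2\Delta'(t)=\|w_a'\|^2-\|w_b'\|^2-\|w_a'-w_b'\|^2.$$

By (3.13),

$$\begin{aligned}e^{2\varepsilon t}\|w_a'\|^2&=q(\zeta_a)+\varepsilon^2\|\zeta_a\|^2+\sigma_a^2(\chi'-\varepsilon\chi)^2,\\ e^{2\varepsilon t}\|w_a'-w_b'\|^2&=q(\zeta_a-\zeta_b)+\varepsilon^2d_{ab}^2+(\sigma_a-\sigma_b)^2(\chi'-\varepsilon\chi)^2.\end{aligned}$$

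Now use (3.10), (3.14) and the identity $\sigma_a^2-\sigma_b^2=2q(\zeta_b)-2q(\zeta_a)$. Since $d_{ab}\le2$ and $\varepsilon^2\le\sqrt{m\varepsilon}\le1$, we find that $|\Delta'(t)|\le C\sqrt{m\varepsilon}\,d_{ab}$. Taylor's formula yields

$$\Delta(s)\ge\tfrac18\varepsilon d_{ab}^2-C\sqrt{m\varepsilon}\,d_{ab}|s-t|-C(s-t)^2.$$

Completing the square gives (3.16).

**Step 4.** *The convex functions.*

One more coordinate absorbs the error in (3.16). Let $y:[0,1]\to\mathbb R$ be continuous, with $y(0)=0$ and

$$y'(t)=(-1)^l\sqrt{2C_2}\,e^{l-mt}\qquad\text{on }I_l.$$

Since $m$ is even, $y(1)=0$. On $I_l$ we have $y''=-my'$ and $\sqrt{2C_2}\le|y'|\le e\sqrt{2C_2}$. Hence, for $s,t\in I_l$,

$$\frac{y'(s)^2-y'(t)^2}{2m}+y'(t)\big(y(s)-y(t)\big)=\frac{(y'(s)-y'(t))^2}{2m}\ge C_2m(s-t)^2.\tag{3.17}$$

Put $u_a=(w_a,y)$, a path in a real space of dimension $4L+2$. On $I_l$, put $f_a=g_a+(y')^2/(2m)$. Adding (3.16) and (3.17), we obtain

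$$f_b(s)\ge f_a(t)-\langle u_a'(t),u_b(s)-u_a(t)\rangle,\qquad a,b\ge0,\quad s,t\in I_l.\tag{3.18}$$

Define

$$\varphi_l(x)=\sup\big\{f_a(t)-\langle u_a'(t),x-u_a(t)\rangle:\ a\ge0,\ t\in I_l\big\}.$$

By (3.18), $\varphi_l(u_a(t))=f_a(t)$ for $t\in I_l$. Since $\|u_a'\|\le C$, the function $\varphi_l$ is finite, convex and $C$-Lipschitz. Moreover, $-u_a'(t)\in\partial\varphi_l(u_a(t))$ on $I_l$.

By uniqueness in Lemma 2.1, $Tu_a(0)=u_a(1)=u_{a+1}(0)$. Thus $x=u_0(0)$ has the orbit $T^ax=(U(0)\zeta_a,0,0)$. This orbit tends to $0$, so $T0=0$. Finally, $\|x\|\le1$ and $\|T^{n+1}x-T^nx\|=d_{n,n+1}$. The theorem follows from (3.12). ∎

The logarithm cannot be removed for individual orbits either.

**Corollary 3.8.** *Let $\eta_n>0$ and $\eta_n\to0$. There are convex $1$-Lipschitz functions $\varphi_1,\varphi_2$ on $\ell^2$ and a point $x$ such that $T=S_{\varphi_2}(\frac12)S_{\varphi_1}(\frac12)$ fixes $0$ and*

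$$\limsup_{n\to\infty}\frac{\sqrt n\,\|T^{n+1}x-T^nx\|}{\eta_n\log n}=\infty.$$

**Proof.** Choose $2\le n_1<n_2<\cdots$ with $\eta_{n_j}\le4^{-j}$. Take the example of Theorem 3.7 for $m=2$ and $n=n_j$, scale it by $2^{-j}$, and normalize its functions to vanish at $0$. On the Hilbert sum of these spaces, let $\varphi_1,\varphi_2$ be the sums of the corresponding functions, and let $x$ be the sum of the initial points. The functions are convex and $1$-Lipschitz, and their flows act coordinatewise. Hence $T0=0$ and $\|T^{n_j+1}x-T^{n_j}x\|\ge c\,2^{-j}\rho(n_j/2)$, which gives the assertion. ∎

Taking $\eta_n=1/\log(n+1)$ gives a product whose increments are not $O(n^{-1/2})$. So for a Lipschitz convex function $\varphi$ and finite $t$, the mapping $S_\varphi(t)$ need not be averaged, although Lemma 2.4 shows that it is always strongly nonexpansive.
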